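# Robust optimality conditions with tangentially convex data: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Mashkoorzadeh, Movahedian and Nobakhtian (Positivity 25, 2021) state a Danskin formula for maxima of tangentially convex functions and deduce robust Karush–Kuhn–Tucker conditions from it. We show that both results are false under the four assumptions made there. We replace the fourth assumption by a one-sided bound on difference quotients, keep the other three, and give a short self-contained proof of the original conclusions, for one or several objectives. The new condition is sharp in the following sense. Under the original assumptions, it holds at a point exactly when the Danskin formula holds there for every compact subset of the uncertainty set that contains an active parameter.

**Keywords** Robust optimization · Danskin's theorem · Tangential subdifferential · Optimality condition · Counterexample

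**Mathematics Subject Classification** 90C26 · 90C30 · 49J52

## 1 Introduction

In robust optimization, a constraint $g(x,v)\le 0$ with an uncertain parameter $v\in V$ is replaced by $\psi(x):=\max_{v\in V}g(x,v)\le 0$. To write optimality conditions in terms of the data, one must differentiate $\psi$.

Danskin [3] did this for continuously differentiable data, and Valadier [14] for convex data. Later versions assume semicontinuity of the derivative jointly in $(x,v)$ (Clarke [2], Bernhard and Rapaport [1]) or equidifferentiability (Milgrom and Segal [8]). Oyama and Takenawa [9] showed that the maximum of a continuous function that is differentiable in $x$ may fail to be differentiable, even when the maximizer is unique. Shiraishi [12] studied how little regularity the formula requires.

Mashkoorzadeh, Movahedian and Nobakhtian [7] consider tangentially convex data and assume semicontinuity of the derivative in $v$ alone. Their main result is a robust Karush–Kuhn–Tucker (KKT) theorem [7, Theorem 3], extended in [7, Theorems 5–7]. It rests on a Danskin formula [7, Theorem 1] and on a multiplier rule from [6]. The formula is used again in [5].

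Our aim was a simpler proof of this result at full strength. **No such proof exists, because the result is false as stated.** Example 1 refutes the Danskin formula and Example 3 refutes the KKT theorem. Concavity in $v$ does not save either statement (Example 2).

We therefore prove a corrected theorem, in which assumption $(A_4)$ of [7] is replaced by a condition $(A_4^*)$ and the conclusions are unchanged. The proof consists of one convergent sequence of maximizers and one separation argument, and it uses no result of [6] or [7]. Two further results justify the new condition.

- Given the other three assumptions, it holds for finite uncertainty sets, for convex data, and for jointly upper semicontinuous derivatives (Proposition 1).
- Given the four original assumptions, it is necessary if the formula is to survive shrinking the uncertainty set (Proposition 2).

The tools are classical. The two inequalities in the proof of Theorem 1 follow Danskin's scheme, as does [7]. Condition $(A_4^*)$ is a weak form of the estimate that [7] tries to derive, and we claim no priority for conditions of this type. The separation step is the usual Farkas argument; see [6,13] for multiplier rules with tangential subdifferentials. Our examples exploit the same lack of uniformity as those of [9]. What we add is the refutation of the statements in [7], a repair that is sharp in the above sense, and a single short derivation of the corrected conditions.

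Section 2 fixes notation. Section 3 treats the max function, and Sect. 4 the constraint qualifications. The optimality conditions are proved in Sect. 5 and extended to several objectives in Sect. 6.

## 2 Preliminaries

We write $\operatorname{cl}$ and $\operatorname{co}$ for closure and convex hull, and u.s.c. for upper semicontinuous. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$. The lower and upper limits of $(f(\bar x+td)-f(\bar x))/t$ as $t\downarrow0$ are denoted by $f^-(\bar x;d)$ and $f^+(\bar x;d)$. When they agree, their common value is $f'(\bar x;d)$.

**Definition 1** ([10]) The function $f$ is *tangentially convex* at $\bar x$ if $f'(\bar x;\cdot)$ exists and is finite and convex on $\mathbb R^n$. Its *tangential subdifferential* is
$$\partial_Tf(\bar x):=\{\xi\mid \langle\xi,d\rangle\le f'(\bar x;d)\ \text{ for all } d\in\mathbb R^n\}.$$

We use three facts of convex analysis in $\mathbb R^n$ [11, Sects. 11, 13, 17].

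- The map $C\mapsto\max_{\xi\in C}\langle\xi,\cdot\rangle$ is a bijection from nonempty compact convex sets to finite sublinear functions. In particular, if $f$ is tangentially convex at $\bar x$, then $\partial_Tf(\bar x)$ is the compact convex set with support function $f'(\bar x;\cdot)$.
- The convex hull of a compact set is compact.
- A nonempty closed convex set $C$ omits $0$ if and only if $\sup_{\xi\in C}\langle\xi,d\rangle<0$ for some $d$.

The contingent cone of a set $S$ at $\bar x\in S$ is the closed cone
$$T(\bar x;S):=\{d\mid \bar x+t_kd_k\in S\ \text{ for some } t_k\downarrow0,\ d_k\to d\}.$$
If $f$ is Lipschitz near $\bar x$, replacing $d_k$ by $d$ changes $f(\bar x+t_kd_k)$ by $o(t_k)$. Hence, whenever $f'(\bar x;d)$ exists,
$$\frac{f(\bar x+t_kd_k)-f(\bar x)}{t_k}\to f'(\bar x;d)\qquad(t_k\downarrow0,\ d_k\to d).\tag{1}$$

## 3 Max function

Let $V\subseteq\mathbb R^q$ be nonempty and compact, let $g:\mathbb R^n\times V\to\mathbb R$, and put
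$$\psi(x):=\max_{v\in V}g(x,v),\qquad V(x):=\{v\in V\mid g(x,v)=\psi(x)\}.$$
We write $g'_x(x,v;d)$ and $\partial_T^xg(x,v)$ for the directional derivative and tangential subdifferential of $g(\cdot,v)$. The assumptions of [7] are the following.

$(A_1)$ $g$ is u.s.c. on $\mathbb R^n\times V$.

$(A_2)$ Every $x$ has a neighbourhood on which the functions $g(\cdot,v)$, $v\in V$, share a Lipschitz constant.

$(A_3)$ Every $g(\cdot,v)$ is tangentially convex at every point.

$(A_4)$ For all $x$ and $d$, the function $v\mapsto g'_x(x,v;d)$ is u.s.c. on $V$.

By $(A_1)$ and $(A_2)$, the set $V(x)$ is nonempty and compact, and $\psi$ is locally Lipschitz. We replace $(A_4)$ by a condition at the reference point $\bar x$.

$(A_4^*)$ For all $v\in V(\bar x)$ and $d\in\mathbb R^n$,
$$\limsup_{t\downarrow0,\ w\to v}\frac{g(\bar x+td,w)-\psi(\bar x)}{t}\le g'_x(\bar x,v;d).$$

Here $w$ ranges over $V$, and $w=v$ is allowed. The next theorem is the corrected form of [7, Theorems 1 and 2].

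**Theorem 1** *Assume $(A_1)$–$(A_3)$, and $(A_4^*)$ at $\bar x$. Then $\psi$ is tangentially convex at $\bar x$, the set $\Gamma:=\bigcup_{v\in V(\bar x)}\partial_T^xg(\bar x,v)$ is compact, and*
$$\psi'(\bar x;d)=\max_{v\in V(\bar x)}g'_x(\bar x,v;d)\quad\text{for all } d\in\mathbb R^n,\tag{2}$$
$$\partial_T\psi(\bar x)=\operatorname{co}\Gamma.\tag{3}$$

*Proof* Fix $d$. For $v\in V(\bar x)$ we have $\psi\ge g(\cdot,v)$ with equality at $\bar x$. Hence $\psi^-(\bar x;d)\ge g'_x(\bar x,v;d)$.

Choose $t_k\downarrow0$ realizing $\psi^+(\bar x;d)$, and $v_k\in V(\bar x+t_kd)$. Passing to a subsequence, let $v_k\to\bar v$. Continuity of $\psi$ and $(A_1)$ give $\psi(\bar x)=\lim_k g(\bar x+t_kd,v_k)\le g(\bar x,\bar v)$, so $\bar v\in V(\bar x)$. By $(A_4^*)$,
$$\psi^+(\bar x;d)=\lim_k\frac{g(\bar x+t_kd,v_k)-\psi(\bar x)}{t_k}\le g'_x(\bar x,\bar v;d).$$
This proves (2), with the maximum attained at $\bar v$.

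The set $\Gamma$ is bounded by $(A_2)$. Taking $w\in V(\bar x)$ in $(A_4^*)$ and letting $t\downarrow0$ first shows that $g'_x(\bar x,\cdot\,;d)$ is u.s.c. on $V(\bar x)$. So the inequalities $\langle\xi,d\rangle\le g'_x(\bar x,v;d)$, $d\in\mathbb R^n$, define a closed set of pairs $(\xi,v)$ in $\mathbb R^n\times V(\bar x)$. This set is compact, and so is its projection $\Gamma$. Finally, (2) says that $\psi'(\bar x;\cdot)$ is the support function of the compact convex set $\operatorname{co}\Gamma$. This gives tangential convexity and (3). □

The new condition can be verified in the usual settings of Danskin's theorem; compare [1,2], [8] and [14], respectively.

**Proposition 1** *Assume $(A_1)$–$(A_3)$. Each of the following implies $(A_4^*)$ at $\bar x$.*

(i) *For every $d$, the function $(x,v)\mapsto g'_x(x,v;d)$ is u.s.c. at each point of $\{\bar x\}\times V(\bar x)$.*

(ii) *$(A_4)$ holds and, for every $d$, the quotient $(g(\bar x+td,w)-g(\bar x,w))/t$ converges uniformly in $w\in V$ as $t\downarrow0$.*

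(iii) *Every $g(\cdot,v)$ is convex.*

*Proof* Fix $v\in V(\bar x)$ and $d$, and let $Q(t,w)$ be the quotient in $(A_4^*)$. Since $g(\bar x,w)\le\psi(\bar x)$,
$$Q(t,w)\le\frac{g(\bar x+td,w)-g(\bar x,w)}{t}.\tag{4}$$

(i) The function $s\mapsto g(\bar x+sd,w)$ is Lipschitz on $[0,t]$, so it is the integral of its derivative. That derivative equals $g'_x(\bar x+sd,w;d)$ almost everywhere. Thus $Q(t,w)\le\sup_{0\le s\le t}g'_x(\bar x+sd,w;d)$, and joint semicontinuity gives the claim.

(ii) By (4), $Q(t,w)\le g'_x(\bar x,w;d)+o(1)$ uniformly in $w$. Now apply $(A_4)$.

(iii) For $0<t\le s$, convexity gives
$$g(\bar x+td,w)\le(1-t/s)\,\psi(\bar x)+(t/s)\,g(\bar x+sd,w),$$
that is, $Q(t,w)\le Q(s,w)$. By $(A_1)$, the upper limit in $(A_4^*)$ is at most $Q(s,v)$. Let $s\downarrow0$. □

Case (ii) covers every finite $V$. It also covers all finite sums $g(x,v)=\sum_l a_l(v)h_l(x)$ with $a_l\ge0$ continuous and $h_l$ locally Lipschitz and tangentially convex. Functions that are not Clarke regular, such as $x^2\sin(1/x)$, therefore remain admissible.

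Assumptions $(A_1)$–$(A_4)$ pass from $V$ to its nonempty compact subsets. The next result shows that any additional hypothesis that also passes to these subsets, and that makes (2) true, must imply $(A_4^*)$.

**Proposition 2** *Assume $(A_1)$–$(A_4)$. Then $(A_4^*)$ holds at $\bar x$ if and only if, for every compact $W\subseteq V$ meeting $V(\bar x)$, the function $\psi_W:=\max_{w\in W}g(\cdot,w)$ satisfies*
$$\psi_W'(\bar x;d)=\max_{w\in W\cap V(\bar x)}g'_x(\bar x,w;d)\quad\text{for all } d\in\mathbb R^n.$$

*Proof* For such $W$ we have $\psi_W(\bar x)=\psi(\bar x)$, and the active set is $W\cap V(\bar x)$. So $(A_4^*)$ passes to $W$, and Theorem 1 gives the formula.

Conversely, fix $v\in V(\bar x)$, $d$ and $\delta>0$, and take $W=\{w\in V\mid\|w-v\|\le\delta\}$. Since $g(\cdot,w)\le\psi_W$ for $w\in W$, the upper limit in $(A_4^*)$ is at most
$$\psi_W'(\bar x;d)\le\max_{w\in W}g'_x(\bar x,w;d).$$
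Let $\delta\downarrow0$ and use $(A_4)$. □

We now show that $(A_1)$–$(A_4)$ alone are insufficient.

**Example 1** Let $n=1$, $V=[0,1]$, and let $g$ be the function
$$\gamma(s,v):=\frac{2s^2v}{s^2+v^2},\qquad\gamma(0,0):=0.$$
We have $0\le\gamma(s,v)\le|s|$, so $\gamma$ is continuous. Each $\gamma(\cdot,v)$ is infinitely differentiable, with $\gamma(\cdot,0)\equiv0$. Away from $(0,0)$,
$$\frac{\partial\gamma}{\partial s}(s,v)=\frac{2sv}{s^2+v^2}\cdot\frac{2v^2}{s^2+v^2}\in[-2,2].$$
This derivative is continuous in $v$ when $s\ne0$, and it vanishes for all $v$ when $s=0$. Hence $(A_1)$–$(A_4)$ hold everywhere.

Since $\gamma(s,|s|)=|s|$, we have $\psi(s)=|s|$ on $[-1,1]$. Therefore
$$\psi'(0;1)=1\ne0=\max_{v\in V(0)}g'_x(0,v;1),\qquad \partial_T\psi(0)=[-1,1]\ne\{0\}=\operatorname{co}\Gamma.$$
This refutes [7, Theorems 1 and 2], and also [5, Theorem 1] with $h=0$.

Even the existence of $\psi'$ can fail. For $V=\{0\}\cup\{4^{-k}\mid k\ge0\}$, the quotient $\psi(t)/t$ equals $1$ at $t=4^{-k}$ and $4/5$ at $t=2\cdot4^{-k}$.

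**Remark 1** The proof in [7] extracts from the bounded double sequence
$$a_{ij}=\frac{g(x+t_jd,v_i)-g(x,v_i)}{t_j}$$
a subsequence with a double limit, and then sets $i=j$. In Example 1, take $x=0$, $d=1$ and $t_i=v_i=1/i$. Then $a_{ij}=2ij/(i^2+j^2)$, which equals $1$ on the diagonal and tends to $0$ along every row. No common subsequence of the two indices has a double limit.

**Example 2** The failure persists when $g$ is strictly concave in $v$. Let $V=[0,1]$ and $h(\rho)=\rho/(1+\rho^2)$. Put $g(0,v)=-v^2$ and
$$g(s,v)=|s|\,h(\rho)-v^2,\qquad\rho=v/\sqrt{|s|}\qquad(s\ne0).$$
For $\rho\ge0$ we have $h''(\rho)=2\rho(\rho^2-3)/(1+\rho^2)^3<2$, so every $g(s,\cdot)$ is strictly concave. Since $0\le h\le1/2$, the function $g$ is continuous.

For $s\ne0$, the derivative $\partial g/\partial s=\operatorname{sign}(s)\,(h(\rho)-\rho h'(\rho)/2)$ is bounded by $3/4$ in absolute value and is continuous in $v$. At $s=0$ the derivative vanishes for every $v$, because $g(\cdot,0)\equiv0$ and $|s|h(\rho)\le|s|^{3/2}/v$ for $v>0$. So $(A_1)$–$(A_4)$ hold.

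For $s\neq 0$ we have $g(s,v)=|s|(h(\rho)-\rho^2)$, which is negative when $\rho\ge1$. Hence $\psi(s)=c|s|$ on $[-1,1]$, where $c=\max_{0\le\rho\le1}(h(\rho)-\rho^2)>0$. Thus (2) and (3) fail at $0$, and so does [7, Proposition 4(ii)].

## 4 Constraint qualifications

For $j=1,\dots,m$, let $V_j$ be nonempty and compact, and let $g_j:\mathbb R^n\times V_j\to\mathbb R$ satisfy $(A_1)$–$(A_3)$. These assumptions stand for the rest of the paper. Define $\psi_j$ and $V_j(x)$ as in Sect. 3, and fix a point $\bar x$ of the robust feasible set
$$S:=\{x\mid g_j(x,v)\le0\ \text{ for all } v\in V_j,\ j=1,\dots,m\}.$$
Write $T:=T(\bar x;S)$ and $J:=\{j\mid\psi_j(\bar x)=0\}$. When the derivatives $\psi_j'(\bar x;\cdot)$, $j\in J$, exist, put
$$G_0:=\{d\mid\psi_j'(\bar x;d)<0,\ j\in J\},\qquad G':=\{d\mid\psi_j'(\bar x;d)\le0,\ j\in J\}.$$
As in [7], the Abadie condition (ACQ) is $G'\subseteq T$, and the Cottle condition (CCQ) is $G'\subseteq\operatorname{cl}G_0$.

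Let $K$ be the convex cone generated by
$$B:=\bigcup_{j\in J}\ \bigcup_{v\in V_j(\bar x)}\partial_T^xg_j(\bar x,v),$$
with $K=\{0\}$ if $J=\emptyset$. Thus $K$ is the union of the sets
$$\sum_{j\in J}\sum_{k=1}^l\lambda_{kj}\,\partial_T^xg_j(\bar x,v_{jk}),\qquad l\in\mathbb N,\quad\lambda_{kj}\ge0,\quad v_{jk}\in V_j(\bar x).$$
This is the multiplier set of [7, (12), (13)], where the sum over $j$ is left implicit. Its polar cone is
$$H:=\{d\mid (g_j)'_x(\bar x,v;d)\le0\ \text{ for all } j\in J,\ v\in V_j(\bar x)\}.$$

**Lemma 1** *We always have $T\subseteq H$. If each $g_j$, $j\in J$, satisfies $(A_4^*)$ at $\bar x$, then:*

(i) *(ACQ) is equivalent to $T=H$;*

(ii) *(CCQ) implies that (ACQ) holds and that $K$ is closed.*

*Proof* Let $\bar x+t_kd_k\in S$ with $t_k\downarrow0$ and $d_k\to d$. For $j\in J$ and $v\in V_j(\bar x)$ we have $g_j(\bar x+t_kd_k,v)\le0=g_j(\bar x,v)$. By (1), $d\in H$.

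(i) Formula (2) gives $G'=H$.

(ii) If $d\in G_0$, then $\psi_j(\bar x+td)<0$ for all $j$ and all small $t>0$; for $j\notin J$ this follows from continuity. So $G_0\subseteq T$. As $T$ is closed, (ACQ) follows.

For closedness we may assume $J\neq\emptyset$. Since $0\in G'$, (CCQ) provides some $d_0\in G_0$. By Theorem 1, $\operatorname{co}B$ is compact, and $\langle b,d_0\rangle\le-c$ on it for some $c>0$. Moreover $K=\mathbb R_+\operatorname{co}B$. If $\lambda_kb_k\to\xi$ with $\lambda_k\ge0$ and $b_k\in\operatorname{co}B$, then $c\lambda_k\le-\langle\lambda_kb_k,d_0\rangle$ is bounded. Along a subsequence both $\lambda_k$ and $b_k$ converge, so $\xi\in K$. □

## 5 Optimality conditions for the robust problem

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in S,\tag{RP}$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is tangentially convex at $\bar x$.

**Definition 2** The point $\bar x$ is *robust B-stationary* if $f'(\bar x;d)\ge0$ for all $d\in T$.

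The following is the corrected form of [7, Theorem 3].

**Theorem 2** *Let all $g_j$ satisfy $(A_1)$–$(A_3)$, and let $f$ be tangentially convex at $\bar x\in S$.*

(i) *If $f$ is Lipschitz near $\bar x$ and $\bar x$ is a local minimizer of (RP), then $\bar x$ is robust B-stationary.*

(ii) *If $f$ is Lipschitz near $\bar x$ and $f'(\bar x;d)>0$ for all $d\in T\setminus\{0\}$, then $\bar x$ is a local minimizer of (RP).*

*Suppose in addition that each $g_j$, $j\in J$, satisfies $(A_4^*)$ at $\bar x$.*

(iii) *Under (ACQ), $\bar x$ is robust B-stationary if and only if*
$$0\in\partial_Tf(\bar x)+\operatorname{cl}K.\tag{5}$$

(iv) *Under (CCQ), $\bar x$ is robust B-stationary if and only if*
$$0\in\partial_Tf(\bar x)+K.\tag{6}$$

*Proof* (i) This is immediate from (1).

(ii) Otherwise there are feasible points $x_k\to\bar x$ with $f(x_k)<f(\bar x)$. Along a subsequence, $(x_k-\bar x)/\|x_k-\bar x\|$ tends to a unit vector $d\in T$. Then (1) gives $f'(\bar x;d)\le0$, a contradiction.

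(iii) The set $C:=\partial_Tf(\bar x)+\operatorname{cl}K$ is convex. It is closed because the first summand is compact. Its support function equals $f'(\bar x;d)$ for $d\in H$ and $+\infty$ for $d\notin H$. By separation,
$$0\in C\iff f'(\bar x;d)\ge0\ \text{ for all } d\in H.\tag{7}$$
By Lemma 1(i), $H=T$.

(iv) Combine (iii) with Lemma 1(ii). □

Uncertainty in the objective needs no further argument. The next statement corrects [7, Theorem 5].

**Corollary 1** *Let $U$ be nonempty and compact, and let $F:\mathbb R^n\times U\to\mathbb R$ satisfy $(A_1)$–$(A_3)$, and $(A_4^*)$ at $\bar x$. Then Theorem 2, with its assumptions on the constraints, applies to $f:=\max_{u\in U}F(\cdot,u)$. In (5) and (6),*
$$\partial_Tf(\bar x)=\operatorname{co}\bigcup_{u\in U(\bar x)}\partial_T^xF(\bar x,u),$$
*where $U(\bar x)$ is the set of maximizers of $F(\bar x,\cdot)$.*

*Proof* Apply Theorem 1 to $F$. □

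The equivalence (7) uses neither $(A_4)$ nor $(A_4^*)$. It therefore also shows what remains true without the repair. The second assertion below is in the spirit of Gould and Tolle [4].

**Proposition 3** *Assume only $(A_1)$–$(A_3)$ for the constraints. Then (5) implies robust B-stationarity. The converse holds for every $f$ that is tangentially convex at $\bar x$ if and only if $T=H$.*

*Proof* By (7) and $T\subseteq H$, it remains only to find a counterexample to the converse when $T\ne H$. Choose a unit vector $e\in H\setminus T$. Since $T$ is a closed cone, there is $\alpha\in[0,1)$ such that $\langle e,d\rangle\le\alpha\|d\|$ on $T$. The convex function
$$f(x)=\alpha\|x-\bar x\|-\langle e,x-\bar x\rangle$$
satisfies $f'(\bar x;\cdot)\ge0$ on $T$, but $f'(\bar x;e)=\alpha-1<0$. So $\bar x$ is robust B-stationary, and (5) fails by (7). □

The last example shows that parts (iii) and (iv) of Theorem 2 are false with $(A_4)$ in place of $(A_4^*)$.

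**Example 3** With $\gamma$ from Example 1, consider
$$\min\ 2x_2-x_1\quad\text{s.t.}\quad g_1(x,v):=\gamma(x_1,v)-x_2\le0\ \text{ for all } v\in[0,1]$$
at $\bar x=(0,0)$. The constraint satisfies $(A_1)$–$(A_4)$, and $\psi_1(x)=|x_1|-x_2$ for $|x_1|\le1$. Hence
$$T=G'=\operatorname{cl}G_0=\{d\mid d_2\ge|d_1|\},$$
so (ACQ) and (CCQ) both hold. The origin is a strict local minimizer and is robust B-stationary.

However, $\partial_T^xg_1(\bar x,v)=\{(0,-1)\}$ for every $v$, while $\partial_Tf(\bar x)=\{(-1,2)\}$. Every vector of $\partial_Tf(\bar x)+\operatorname{cl}K$ has first coordinate $-1$. Thus (5) and (6) both fail, which refutes [7, Theorem 3(iii), (iv)].

Taking all objectives equal to $2x_2-x_1$, independently of any parameter, also refutes [7, Theorems 5–7]. Replacing $\gamma$ by $g/c$ from Example 2 refutes [7, Corollary 2].

## 6 Application to multiobjective problems

Let $\phi_1,\dots,\phi_r$ be tangentially convex at $\bar x$, and consider minimizing $(\phi_1,\dots,\phi_r)$ over $S$.

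**Definition 3** The point $\bar x$ is a *weakly robust efficient B-stationary solution* if $\max_i\phi_i'(\bar x;d)\ge0$ for all $d\in T$.

The following corrects [7, Theorems 6 and 7].

**Theorem 3** *Let all $g_j$ satisfy $(A_1)$–$(A_3)$, and let those with $j\in J$ satisfy $(A_4^*)$ at $\bar x$. Under (ACQ), $\bar x$ is a weakly robust efficient B-stationary solution if and only if there are $\eta_i\ge0$ with $\sum_i\eta_i=1$ such that*
$$0\in\sum_{i=1}^r\eta_i\,\partial_T\phi_i(\bar x)+\operatorname{cl}K.$$
*Under (CCQ), the same equivalence holds with $K$ in place of $\operatorname{cl}K$.*

*In particular, these conclusions apply to $\phi_i=\max_{u\in U_i}F_i(\cdot,u)$ when each pair $(F_i,U_i)$ is as in Corollary 1. In that case $\partial_T\phi_i(\bar x)=\operatorname{co}\bigcup_{u\in U_i(\bar x)}\partial_T^xF_i(\bar x,u)$.*

*Proof* Apply Theorem 2(iii), (iv) to the convex function $f(x):=\max_i\phi_i'(\bar x;x-\bar x)$. Its directional derivative at $\bar x$ is $\max_i\phi_i'(\bar x;\cdot)$, which is the support function of $\operatorname{co}\bigcup_i\partial_T\phi_i(\bar x)$. This compact convex set is therefore $\partial_Tf(\bar x)$. It is the union of the sets $\sum_i\eta_i\partial_T\phi_i(\bar x)$ over all admissible $\eta$, because each $\partial_T\phi_i(\bar x)$ is convex. The last assertion follows from Theorem 1. □

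## 7 Conclusion

The Danskin formula and the necessity of the KKT conditions in [7] fail under $(A_1)$–$(A_4)$, even for data that are differentiable in the decision variable and concave in the parameter. With $(A_4^*)$ in place of $(A_4)$, the formula follows from one sequence of maximizers, and the multiplier rules follow from one separation argument. Neither convexity of the uncertainty sets nor concavity in the parameters is needed. Among additional hypotheses that pass to compact subsets of the uncertainty set, none weaker than $(A_4^*)$ restores the formula.

## References

1. Bernhard, P., Rapaport, A.: On a theorem of Danskin with an application to a theorem of von Neumann–Sion. Nonlinear Anal. **24**, 1163–1181 (1995)
2. Clarke, F.H.: Generalized gradients and applications. Trans. Am. Math. Soc. **205**, 247–262 (1975)
3. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)
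4. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
5. Mashkoorzadeh, F., Movahedian, N.: Optimization problems with difference of tangentially convex functions under uncertainty. arXiv:2602.17405 (2026)
6. Mashkoorzadeh, F., Movahedian, N., Nobakhtian, S.: Optimality conditions for nonconvex constrained optimization problems. Numer. Funct. Anal. Optim. **40**, 1918–1938 (2019)
7. Mashkoorzadeh, F., Movahedian, N., Nobakhtian, S.: Robustness in nonsmooth nonconvex optimization problems. Positivity **25**, 701–729 (2021)
8. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)
9. Oyama, D., Takenawa, T.: On the (non-)differentiability of the optimal value function when the optimal solution is unique. J. Math. Econ. **76**, 21–32 (2018)
10. Pshenichnyi, B.N.: Necessary Conditions for an Extremum. Marcel Dekker, New York (1971)
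11. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
12. Shiraishi, S.: Regularity of the objective function for the Danskin's formula (in Japanese). RIMS Kôkyûroku **1114**
13. Tung, L.T.: Strong Karush–Kuhn–Tucker optimality conditions for multiobjective semi-infinite programming via tangential subdifferential. RAIRO Oper. Res. **52**, 1019–1041 (2018)
14. Valadier, M.: Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes. C. R. Acad. Sci. Paris Sér. A **268**, 39–42 (1969)
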